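# A short convergence proof for policy iteration-like Q-learning in stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Bertsekas (Ann. Oper. Res. 208:95–132, 2013) proved that a totally asynchronous Q-learning algorithm, patterned on modified policy iteration, converges with probability one in stochastic shortest path problems with improper policies and costs of either sign. Their proof adapts a general stochastic approximation theorem and relies on a separate paper for the boundedness of the iterates. We give a short, direct proof. We compare the sampled updates with two fixed vectors that lie near the optimum and satisfy Bellman's inequalities strictly. The noise in this comparison does not involve the iterates, and one elementary lemma on real sequences yields both boundedness and convergence. We quote only the unique solvability of Bellman's equation, the contraction mapping theorem, and the convergence of $L^2$-bounded martingales. The argument also covers classical Q-learning and the deterministic form of the algorithm.

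**Keywords** Markov decision processes · Q-learning · Policy iteration · Stochastic shortest paths · Stochastic approximation

## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain toward a destination and pays the undiscounted sum of its transition costs. We take the states to be $S_o=S\cup\{0\}$, where $S=\{1,\dots,n\}$. Each $i\in S$ has a finite nonempty control set $U(i)$. Control $u\in U(i)$ leads to $j\in S_o$ with probability $p_{ij}(u)$ and has expected cost $g(i,u)$, which may be negative. The destination $0$ is absorbing and cost-free, with $U(0)=\{0\}$.

The total cost of a policy is the lower limit of its expected $k$-stage costs, and $J^*(i)$ is the infimum of the total cost from state $i$ over all policies. A policy is *proper* if it reaches $0$ with probability one (w.p.1) from each state, and *improper* if it does not. We work with the model of Bertsekas and Tsitsiklis (1991).

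**Assumption 1.1** Among the deterministic stationary policies, at least one is proper, and each improper one has total cost $+\infty$ from some state.

Under this assumption the Bellman operator is nonexpansive in the sup-norm, but it may fail to be a contraction in every norm. Tsitsiklis (1994) showed that the Q-learning algorithm of Watkins (1989) converges in this setting provided its iterates are bounded. Abounadi et al. (2002) dispensed with that proviso by restricting the timing and frequency of the updates. For totally asynchronous computation, boundedness was established by Yu and Bertsekas (2013a), who interpreted an auxiliary sequence of iterates as total costs in SSP problems close to the given one. Yu (2014) extended their method to games.

Our subject is the main theorem of Yu and Bertsekas (2013b, Theorem 3.1). It concerns a policy iteration-like algorithm, introduced for discounted problems by Bertsekas and Yu (2012). The published proof, the only one we know of, first modifies the analysis of Tsitsiklis (1994) to handle a family of mappings, which reduces convergence to boundedness. It then bounds the iterates by two auxiliary Q-learning processes with artificial delays. The upper process is controlled by a boundedness theorem for weighted sup-norm contractions, and the lower one by the theorem of Yu and Bertsekas (2013a).

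We prove the theorem without any of these steps. The usual obstacle is that the noise, defined as a sampled update minus its conditional mean, can grow in proportion to the iterates, while the restoring drift may stay bounded. We instead compare each sampled update with the value that *the same sample* gives at a fixed vector $V$. Only the noise at $V$ must then be averaged, and its variance is bounded. If $V$ satisfies a strict Bellman inequality, the margin in that inequality eventually dominates the averaged noise, however large the iterates are. Such vectors exist arbitrarily close to $J^*$, for both directions of the inequality.

Several ingredients have precedents. Evaluating the noise at the fixed point is the approach of Szepesvári and Littman (1999) and Wainwright (2019) to contractions. Wainwright also exploits the monotonicity of the sampled operators, as does Peng (2026) in a finite-time analysis. Trapping asynchronous iterates between sub- and supersolutions appears in Bertsekas (1982) and Tsitsiklis (1994). The approximating fixed points in Lemma 3.1 are those of Browder (1967), and absorbing a noise tail into the iterate, as in Lemma 3.3, is a standard device (see Kushner and Yin 2003). Our margin plays the role that closeness to the given model plays in Yu and Bertsekas (2013a). What we add is the observation that evaluating the noise at *strict* sub- and supersolutions makes both a contraction property and a separate boundedness theorem unnecessary.

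Section 2 states the algorithm and the theorem, and Sect. 3 contains the entire proof. Section 4 applies the argument to two related algorithms.

## 2 The asynchronous stochastic Q-learning algorithm

### 2.1 Background and notation

Let $R=\{(i,u)\mid i\in S,\ u\in U(i)\}$. Cost vectors are indexed by $S$ and Q-factor vectors by $R$. They are assigned the value zero at $0$ and $(0,0)$, respectively. We write $\|\cdot\|$ for the sup-norm and $e$ for a vector of ones, and we compare vectors componentwise.

For $V\in\Re^n$, define
$$Q_V(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)V(j),\qquad (TV)(i)=\min_{u\in U(i)}Q_V(i,u).$$
For finite families of real numbers and either sign $\sigma\in\{1,-1\}$,
$$\sigma\Big(\min_u a_u-\min_u b_u\Big)\le\max_u\,\sigma(a_u-b_u).\tag{2.1}$$
To see this, take $u$ minimizing $b_u$ if $\sigma=1$, and $u$ minimizing $a_u$ if $\sigma=-1$. It follows that
$$\|TV-TW\|\le\|Q_V-Q_W\|\le\|V-W\|.\tag{2.2}$$

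Assumption 1.1 enters our proof only through the following classical fact.

**Proposition 2.1** (Bertsekas and Tsitsiklis 1991) *Under Assumption 1.1, $J^*$ is real-valued and is the unique fixed point of $T$ in $\Re^n$.*

The vector of optimal Q-factors is $Q^*=Q_{J^*}$.

### 2.2 Algorithm

At iteration $k$, each component $\ell\in S\cup R$ has a stepsize $\gamma_{\ell,k}\ge0$. Its update reads component $\ell'$ as it stood at a delayed time $\tau^\ell_{\ell',k}\in\{0,\dots,k\}$. For each $(i,u)\in R$, the algorithm obtains a successor state $j^{iu}_k$, a transition cost $\hat g^{iu}_k$, and a control $v^{iu}_k$ at the successor state. With the abbreviations $s=j^{iu}_k$ and $v=v^{iu}_k$, the updates for $i\in S$ and $(i,u)\in R$ are
$$J_{k+1}(i)=(1-\gamma_{i,k})J_k(i)+\gamma_{i,k}\min_{u\in U(i)}Q_{\tau^i_{iu,k}}(i,u),\tag{2.3}$$
$$Q_{k+1}(i,u)=(1-\gamma_{iu,k})Q_k(i,u)+\gamma_{iu,k}\Big(\hat g^{iu}_k+\min\big\{J_{\tau^{iu}_{s,k}}(s),\,Q_{\tau^{iu}_{sv,k}}(s,v)\big\}\Big).\tag{2.4}$$
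The cost $\hat g^{iu}_k$ may be a function $\hat g(i,u,s)$ of the transition, or it may involve further randomness. The control $v$ may be drawn from any randomized policy, which can vary with $(i,u)$ and $k$.

### 2.3 Algorithmic conditions and convergence theorem

All variables are defined on one probability space with a filtration $\{\mathcal F_k\}$.

**Assumption 2.1** (Algorithmic conditions)

(i) The pair $(J_0,Q_0)$ is $\mathcal F_0$-measurable. The stepsizes and delayed times of iteration $k$ are $\mathcal F_k$-measurable, and $j^{iu}_k,\hat g^{iu}_k,v^{iu}_k$ are $\mathcal F_{k+1}$-measurable.

(ii) There is a constant $C$ such that w.p.1, for all $(i,u)\in R$, $j\in S_o$ and $k\ge 0$, we have $v^{iu}_k\in U(j^{iu}_k)$ and
$$\mathbf P(j^{iu}_k=j\mid\mathcal F_k)=p_{ij}(u),\qquad \mathrm E[\hat g^{iu}_k\mid\mathcal F_k]=g(i,u),\qquad \mathrm E\big[(\hat g^{iu}_k-g(i,u))^2\mid\mathcal F_k\big]\le C.$$

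(iii) W.p.1, for all $(i,u),(j,v)\in R$, the delayed times $\tau^i_{iu,k}$, $\tau^{iu}_{j,k}$ and $\tau^{iu}_{jv,k}$ tend to infinity with $k$.

(iv) W.p.1, for every $\ell\in S\cup R$, we have $\gamma_{\ell,k}\le1$ for all large $k$ and $\sum_k\gamma_{\ell,k}=\infty$. For $\ell\in R$ we also have $\sum_k\gamma_{\ell,k}^2<\infty$.

**Theorem 2.1** (Yu and Bertsekas 2013b, Theorem 3.1) *Let Assumptions 1.1 and 2.1 hold. Then, whatever the initial pair, the iterates (2.3)–(2.4) satisfy $(J_k,Q_k)\to(J^*,Q^*)$ w.p.1.*

*Remark 2.1* These are the conditions of Yu and Bertsekas (2013b), with one typographical omission repaired. Their Eq. (3.9) does not list the delayed times $\tau^{iu}_{j,k}$ of the costs. Their Sect. 3.2, however, identifies that equation with the condition of Tsitsiklis (1994), which covers all components.

The theorem is false if these delayed times are left unrestricted. Consider the cost-free deterministic chain $2\to1\to0$ with a single control $u$, so that $Q^*=0$. Take stepsizes $1/(k+1)$, $Q_0=0$ and $J_0=-e$. Let $\tau^{2u}_{1,k}=0$, with no other delays. Then $Q_k(2,u)=-1$ for all $k\ge1$.

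## 3 Convergence analysis

We prove three independent lemmas and then combine them. A sign $\sigma$ lets us treat upper bounds ($\sigma=1$) and lower bounds ($\sigma=-1$) together.

### 3.1 Preliminaries

The first lemma provides strict Bellman inequalities near $J^*$.

**Lemma 3.1** *Let Assumption 1.1 hold, and let $\sigma\in\{1,-1\}$ and $\epsilon\in(0,1/2]$. There exist $V\in\Re^n$ and $\delta\in(0,\epsilon]$ such that*
$$\|V-J^*\|\le\epsilon,\qquad \sigma(V-TV)\ge2\delta e.\tag{3.1}$$

*Proof* For $\eta\in(0,1)$, the mapping $V\mapsto(1-\eta)TV+\eta(J^*+\sigma e)$ is a contraction by Eq. (2.2). Let $V_\eta$ be its fixed point. Since $TJ^*=J^*$, we have $\|V_\eta-J^*\|\le(1-\eta)\|V_\eta-J^*\|+\eta$, so $\|V_\eta-J^*\|\le1$. Moreover,
$$V_\eta-TV_\eta=\eta\,(\sigma e+J^*-TV_\eta).\tag{3.2}$$
The right-hand side has norm at most $2\eta$. Thus every limit point of the bounded family $\{V_\eta\}$ as $\eta\downarrow0$ is a fixed point of $T$, and $V_\eta\to J^*$ by Proposition 2.1.

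Choose $\eta\le\epsilon$ with $\|V_\eta-J^*\|\le\epsilon$. Then $\|J^*-TV_\eta\|\le1/2$, and Eq. (3.2) gives $\sigma(V_\eta-TV_\eta)\ge(\eta/2)e$. Take $V=V_\eta$ and $\delta=\eta/4$. □

The second lemma is standard and is the only probabilistic step. It does not involve the iterates.

**Lemma 3.2** *Let Assumption 2.1 hold. Fix $V\in\Re^n$ and $(i,u)\in R$, and set*
$$\omega_{iu,k}=\hat g^{iu}_k+V(j^{iu}_k)-Q_V(i,u).\tag{3.3}$$
*Then the series $\sum_k\gamma_{iu,k}\,\omega_{iu,k}$ converges w.p.1.*

*Proof* We drop the subscript $iu$. The variable $\omega_k$ is $\mathcal F_{k+1}$-measurable, with $\mathrm E[\omega_k\mid\mathcal F_k]=0$ and $\mathrm E[\omega_k^2\mid\mathcal F_k]\le C':=2C+2\|V\|^2$.

For a positive integer $N$, let $a_k=\gamma_k$ if $\sum_{t\le k}\gamma_t^2\le N$, and let $a_k=0$ otherwise. Then $a_k$ is $\mathcal F_k$-measurable and $\sum_k a_k^2\le N$. The partial sums of $\sum_k a_k\omega_k$ therefore form a martingale with second moments at most $NC'$. A martingale bounded in $L^2$ converges w.p.1 (Williams 1991, Sect. 12.1). On the event $\{\sum_k\gamma_k^2\le N\}$ we have $a_k=\gamma_k$ for all $k$, and the union of these events over $N$ has probability one. □

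The third lemma is deterministic. Let $I$ be a finite set, and let $t_k\in\{0,\dots,k\}$ satisfy $t_k\to\infty$. For a sequence $z=\{z_k\}$ in $\Re^I$, define
$$M_k(z)=\max\Big\{0,\ \max_{t_k\le t\le k}\ \max_{\ell\in I}z_t(\ell)\Big\}.$$

**Lemma 3.3** *Let $\delta>0$. Suppose that for each $\ell\in I$, we have $\sum_k\gamma_{\ell,k}=\infty$, the series $\sum_k\gamma_{\ell,k}w_{\ell,k}$ converges, and for all large $k$, $\gamma_{\ell,k}\in[0,1]$ and*
$$z_{k+1}(\ell)\le(1-\gamma_{\ell,k})z_k(\ell)+\gamma_{\ell,k}\big(M_k(z)-\delta+w_{\ell,k}\big).\tag{3.4}$$
*Then $\limsup_k z_k(\ell)\le0$ for each $\ell\in I$.*

*Proof* Let $r_k(\ell)=\sum_{t\ge k}\gamma_{\ell,t}w_{\ell,t}$ and $d_k=z_k+r_k$. Since $r_{k+1}(\ell)=r_k(\ell)-\gamma_{\ell,k}w_{\ell,k}$, Eq. (3.4) becomes
$$d_{k+1}(\ell)\le(1-\gamma_{\ell,k})d_k(\ell)+\gamma_{\ell,k}\big(M_k(z)-\delta+r_k(\ell)\big).$$
We have $r_k\to0$, and hence $M_k(z)-M_k(d)\to0$ because $t_k\to\infty$. So there is a $K$ such that for all $k\ge K$ and all $\ell$, we have $\gamma_{\ell,k}\in[0,1]$ and
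$$d_{k+1}(\ell)\le(1-\gamma_{\ell,k})d_k(\ell)+\gamma_{\ell,k}\big(M_k(d)-\delta/2\big).\tag{3.5}$$

In particular, $d_{k+1}(\ell)\le M_k(d)$ for $k\ge K$. By induction, any nonnegative upper bound on the components of $d_0,\dots,d_K$ is an upper bound on those of every $d_k$. Hence $m=\limsup_kM_k(d)$ is finite.

Put $c=m-\delta/4$. For all large $k$ we have $M_k(d)-\delta/2\le c$, so Eq. (3.5) gives
$$d_{k+1}(\ell)-c\le(1-\gamma_{\ell,k})\big(d_k(\ell)-c\big).$$
Since $\sum_k\gamma_{\ell,k}=\infty$, iterating this inequality shows that $\limsup_kd_k(\ell)\le c$ for every $\ell$. As $t_k\to\infty$, we obtain $m\le\max\{0,m-\delta/4\}$, which forces $m=0$. Therefore $\limsup_k z_k(\ell)=\limsup_k d_k(\ell)\le0$. □

### 3.2 Proof of Theorem 2.1

Fix $\sigma\in\{1,-1\}$ and $\epsilon\in(0,1/2]$, and take $V$ and $\delta$ from Lemma 3.1. Define a deterministic vector $y$, indexed by $I=S\cup R$, by
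$$y(i)=V(i),\qquad y(i,u)=Q_V(i,u)+\sigma\delta.$$
With $x^*=(J^*,Q^*)$, Eqs. (2.2) and (3.1) give $\|y-x^*\|\le2\epsilon$.

We first bound the two minima that occur in the algorithm. Suppose that $M\ge0$ and that a pair $(J,Q)$ satisfies $\sigma\big((J,Q)-y\big)\le Me$. We claim that
$$\sigma\Big(\min_{v\in U(j)}Q(j,v)-V(j)\Big)\le M-\delta,\qquad j\in S,\tag{3.6}$$
$$\sigma\Big(\min\{J(j),Q(j,v)\}-V(j)\Big)\le M,\qquad j\in S_o,\ v\in U(j).\tag{3.7}$$
By Eqs. (2.1) and (3.1), the left-hand side of Eq. (3.6) is at most
$$M+\sigma\Big(\min_{v\in U(j)}y(j,v)-V(j)\Big)=M+\sigma(TV-V)(j)+\delta\le M-\delta.$$
In Eq. (3.7), the left-hand side is zero if $j=0$, so let $j\in S$. If $\sigma=1$, it is at most $J(j)-V(j)\le M$. If $\sigma=-1$, it is the larger of $V(j)-J(j)$ and $V(j)-Q(j,v)$. The first of these is at most $M$ by hypothesis, and the second by Eq. (3.6). This proves the claim.

Now fix a sample path on which Assumption 2.1(ii)–(iv) holds and the series of Lemma 3.2 converge for this $V$ and all $(i,u)\in R$. Let
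$$x_k=(J_k,Q_k),\qquad z_k=\sigma(x_k-y).$$
Let $t_k$ be the smallest of the finitely many delayed times of iteration $k$ listed in Assumption 2.1(iii), so that $t_k\to\infty$. Every value $x_t(\ell)$, $\ell\in I$, read at iteration $k$ satisfies $\sigma(x_t(\ell)-y(\ell))\le M_k(z)$. Thus Eqs. (3.6)–(3.7) apply to these values with $M=M_k(z)$.

Subtract $y(i)$ from Eq. (2.3), multiply by $\sigma$, and use Eq. (3.6):
$$z_{k+1}(i)\le(1-\gamma_{i,k})z_k(i)+\gamma_{i,k}\big(M_k(z)-\delta\big).$$
Treat Eq. (2.4) in the same way, using Eq. (3.7) and the identity $\sigma\big(\hat g^{iu}_k+V(j^{iu}_k)-y(i,u)\big)=\sigma\omega_{iu,k}-\delta$:
$$z_{k+1}(i,u)\le(1-\gamma_{iu,k})z_k(i,u)+\gamma_{iu,k}\big(M_k(z)-\delta+\sigma\omega_{iu,k}\big).\tag{3.8}$$
These two inequalities are Eq. (3.4) with $w_{i,k}=0$ and $w_{iu,k}=\sigma\omega_{iu,k}$. Lemma 3.3 and the bound $\|y-x^*\|\le2\epsilon$ now show that w.p.1,
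$$\limsup_{k\to\infty}\ \sigma\big(x_k(\ell)-x^*(\ell)\big)\le2\epsilon,\qquad \ell\in S\cup R.$$
Intersecting these events over $\sigma=\pm1$ and $\epsilon=1/2,1/3,\dots$, we conclude that $x_k\to x^*$ w.p.1. □

## 4 Classical Q-learning and deterministic asynchronous algorithms

The same estimates give two other known results. We keep the notation $\sigma,V,\delta,y$ of Sect. 3.2.

### 4.1 Classical Q-learning

With $s=j^{iu}_k$, the classical algorithm is
$$Q_{k+1}(i,u)=(1-\gamma_{iu,k})Q_k(i,u)+\gamma_{iu,k}\Big(\hat g^{iu}_k+\min_{v\in U(s)}Q_{\tau^{iu}_{sv,k}}(s,v)\Big).\tag{4.1}$$

**Proposition 4.1** (Tsitsiklis 1994; Yu and Bertsekas 2013a) *Let Assumption 1.1 hold, and let the variables in Eq. (4.1) satisfy the conditions that Assumption 2.1 places on them. Then w.p.1, $\{Q_k\}$ converges to $Q^*$, and in particular it is bounded.*

*Proof* Repeat the argument of Sect. 3.2 with $I=R$. Equation (3.6) involves only Q-factors. It shows that $\sigma\big(\min_vQ_{\tau^{iu}_{sv,k}}(s,v)-V(s)\big)\le M_k(z)$ if $s\in S$, and for $s=0$ the left-hand side is zero. Hence Eq. (3.8) holds, and the proof ends as before. □

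### 4.2 Deterministic asynchronous algorithms

At iteration $k$, choose sets $S_k\subset S$ and $R_k\subset R$, and a distribution $\nu_k(\cdot\mid j)$ on each $U(j)$. For $i\in S_k$ and $(i,u)\in R_k$, respectively, set
$$J_{k+1}(i)=\min_{u\in U(i)}Q_k(i,u),$$
$$Q_{k+1}(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\sum_{v\in U(j)}\nu_k(v\mid j)\min\{J_k(j),Q_k(j,v)\}.$$
All other components keep their values.

**Proposition 4.2** (Yu and Bertsekas 2013b, Theorem 2.1) *If Assumption 1.1 holds and each component is updated infinitely often, then $(J_k,Q_k)\to(J^*,Q^*)$.*

*Proof* Let $t_k=k$ and $w_{\ell,k}=0$. Let $\gamma_{\ell,k}=1$ if $\ell\in S_k\cup R_k$, and $\gamma_{\ell,k}=0$ otherwise. For $\ell\in S$, Eq. (3.4) follows from Eq. (3.6). For $\ell=(i,u)$, it follows by averaging Eq. (3.7) over $j\in S_o$ and $v\in U(j)$ with the weights $p_{ij}(u)\nu_k(v\mid j)$. Apply Lemma 3.3 for both signs and let $\epsilon\downarrow0$. □

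## 5 Concluding remarks

The proof treats upper and lower bounds together. It needs no separate case for models in which all policies are proper, and no moment estimates for the iterates. Boundedness, the hardest part of the earlier analysis, is the induction that follows Eq. (3.5).

Probability enters only through Lemma 3.2, applied to countably many deterministic vectors. That lemma involves the Q-factor stepsizes, the successor states and the transition costs, and nothing else. Theorem 2.1 therefore remains valid when the initial pair, the delayed times, the cost stepsizes $\gamma_{i,k}$ and the feasible controls $v^{iu}_k$ depend on the whole sample path, including its future, as long as Assumption 2.1(iii)–(iv) holds.
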